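\documentclass[10pt,twocolumn,twoside]{ieeeconf}
\usepackage{amssymb,amsmath,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Open Multi-Agent Systems:\\ Order-Optimal Gossiping in Growing Populations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study averaging in open multi-agent systems whose size grows without bound. Agents hold i.i.d.\ values with unknown mean and finite variance, meet in uniformly random pairs, and leave uniformly at random without notice. Suppose that each event is a gossip, an arrival or a departure with probabilities $p_g$, $p_a$, $p_d$, where $p_g>0$ and $p_a>p_d$. If $p_a<2p_g$, we show that asymptotically a fraction $1-p_a/(2p_g)$ of the $n$ agents can estimate the current average with a squared error of order $n^{-\alpha}$ in probability, where $\alpha=(2p_g-p_a)/(2p_g-p_d)$. For Gaussian values, no algorithm improves this fraction or this order, and if $p_a\ge 2p_g$ only a vanishing fraction of the agents can have a vanishing error. The optimum is attained by one algorithm that uses no identifiers, no clock and no knowledge of the parameters, and stores $O(\log n)$ numbers per agent. More generally, for every event sequence with sustained growth and enough gossips, this algorithm is in probability within a constant factor of an agent that stores every value able to reach it.
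\end{abstract}

\section{Introduction}

A multi-agent system that is meant to scale has to keep working while it grows. Peer-to-peer networks recruit users and living populations reproduce, often at a rate proportional to their size. A fixed share of the agents is then always new, and no computation can wait for the composition to settle.

Hendrickx and Martin \cite{HM17} measured the effect of such growth on pairwise gossip averaging \cite{Boyd}. If each event is an arrival with probability $p$ and a gossip otherwise, the expected variance of the states tends to $p\sigma^2$, where $\sigma^2$ is the variance of the arriving values. They observed that this is far worse than in a closed system with the same number of gossips, and they named the design of algorithms for open systems as a challenge. Their result does not say whether the loss comes from the averaging rule or from the growth itself.

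We therefore ask \emph{how accurately the agents of a growing system can know their average, and with what resources}. There are three obstacles.

\emph{Missing information:} While a value spreads, the population keeps growing. An agent has typically heard of few of the others, even indirectly.

\emph{Repeated information:} An old value reaches an agent along very many routes, and a recent one along few. Adding up what is received lets the first agents dominate. Removing duplicates through a list of identified values takes memory polynomial in the system size.

\emph{No common reference:} A computation can be restarted to give recent values their share. But anonymous agents do not know the time or the system size, so they do not know when to restart or when a result is ready.

\subsection{Contribution}

We work with the all-to-all model of \cite{HM17}, with i.i.d.\ values of unknown mean and unannounced, uniformly random departures; see Section~\ref{sec:model}. Suppose that gossips, arrivals and departures have constant probabilities $p_g,p_a,p_d$, with $p_g>0$ and $p_a>p_d$. Let $\rho=p_a/(2p_g)$ and, when $\rho<1$, let
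\begin{equation}\label{eq:alpha}
\alpha=\frac{2p_g-p_a}{2p_g-p_d}\in(0,1).
\end{equation}
Theorem~\ref{th:random} shows that for $\rho<1$ a fraction $1-\rho$ of the agents can reach a squared error of order $n^{-\alpha}$ in probability. For Gaussian values both the fraction and the order are optimal, even with unlimited memory, and for $\rho\ge1$ almost no agent can have a vanishing error. In the growing system of \cite{HM17}, the transition is at $p=2/3$ and the exponent is $(2-3p)/(2-2p)$.

The optimum is reached by a parameter-free algorithm with $O(\log n)$ numbers per agent. Each agent counts the information paths that end at it. This single count serves as an averaging weight and as a clock that starts new computations.

These results follow from a statement about general event sequences, Theorem~\ref{th:general}. If growth is sustained and gossips outpace arrivals (Assumptions~\ref{as:growth} and~\ref{as:gossip}), then an agent that is reached by $R$ values estimates the mean with squared error $O(\sigma^2/R)$ in probability, as if it had stored them all. The proof rests on two-dimensional moment recursions in the spirit of \cite{HM17}, derived in Section~\ref{sec:operations}. We also show that when the probabilities are constant and known, with $\rho<1$, any fixed number $L\ge2$ of stored estimates gives the exponent $\alpha^{L/(L-1)}$.

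\subsection{Other works on open multi-agent systems}

The analysis of pairwise averaging in \cite{HM17} is extended in \cite{MMGH} to continuous time and fluctuating sizes. The closest work on arbitrary algorithms is that of Monnoyer de Galland and Hendrickx \cite{MH}. They derive lower bounds for systems of fixed size and known mean by conditioning on everything that an agent could have heard. Our Lemma~\ref{lem:limit} uses this idea. Consensus protocols for open networks are designed and analyzed in \cite{FF,HD,HJR}, and majority consensus in duplicating populations is studied in \cite{Cho}. We are not aware of an earlier determination of the optimal averaging accuracy in a growing system.

Several ingredients of our algorithm are known. Ratios of sums and weights are used in push-sum \cite{KDG}. Agents that add their statistics when they meet appear in information percolation \cite{DM}, where a continuum of agents rules out duplicates. The excessive influence that path counts give to early agents is studied in naive social learning \cite{DH}. Path counts and their second moments are a classical tool for the contact process \cite{Gr}. Restarts are used in \cite{JMB}, and clocks driven by interactions in \cite{AAE}. Estimating the size of a reachable set by its smallest random tag is due to Cohen \cite{Cohen}. What is new here is the rule that samples values and selects a result according to the path count, and the proof that it loses only a constant factor.

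\section{System Description}\label{sec:model}

Time is discrete, and $n_t\ge1$ is the number of agents present at time $t$. Each agent $k$ owns a constant value $x_k$. The values are i.i.d., with unknown mean $\mu$ and variance $\sigma^2\in(0,\infty)$. The event leading from time $t-1$ to time $t$ has one of three types.

\emph{(a) Gossip:} Two present agents $i,j$ are drawn uniformly and independently. If $i\ne j$ they exchange information; otherwise nothing happens.

\emph{(b) Departure:} A uniformly chosen agent leaves without sending any message.

\emph{(c) Arrival:} A new agent joins, knowing only its own value.

Until Section~\ref{sec:random}, the sequence of event types is deterministic. The random choices of pairs and of departing agents form the \emph{schedule}. They are independent of each other and of the values.

The value $x_k$ \emph{reaches} agent $i$ at time $t$ if $k=i$, or if a chain of exchanges at increasing times, all at most $t$, leads from $k$ to $i$. An \emph{algorithm} gives each present agent an estimate $y_i(t)$. For lower bounds, we let $y_i(t)$ be any function of the values that reach $i$, of the whole schedule, and of independent random numbers. This covers all distributed algorithms, whatever their memory.

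Lower bounds are stated in the \emph{Gaussian model}: $\mu$ is drawn from $N(0,\sigma^2)$, and given $\mu$ the values are $N(\mu,\sigma^2)$. Upper bounds hold for every $\mu$ and every distribution with variance $\sigma^2$.

\subsection*{Quantities of interest}

Let $\bar x(t)$ be the average of the values of the present agents. We measure performance by the fraction of accurate agents,
\[
Q_t(\eta)=\frac1{n_t}\#\{i:\ |y_i(t)-\bar x(t)|\le\sigma\eta\}.
\]
Let $I$ be a uniformly chosen agent present at time $t$, and let $R_t$ be the number of values that reach it. Let $\GG$ be the $\sigma$-field generated by the schedule, by $I$, and by the random numbers of the algorithm. Since
\begin{equation}\label{eq:xbar}
\E[(\bar x(t)-\mu)^2\mid\GG]=\sigma^2/n_t,
\end{equation}
estimating $\bar x(t)$ and estimating $\mu$ are equivalent at all scales larger than $n_t^{-1/2}$.

Put $g_t=2(n_t-1)/n_t^2$ if event $t$ is a gossip, and $g_t=0$ otherwise. This is the probability that a given agent takes part in an exchange. Put $a_t=1/n_t$ if event $t$ is an arrival, and $a_t=0$ otherwise. Let
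\[
h_t=g_t+a_t\le\tfrac12,\qquad f_t=1+g_t-a_t\in[\tfrac12,\tfrac32].
\]
We write $g(s,t)=\sum_{s<r\le t}g_r$, and likewise $a(s,t)$ and $h(s,t)$. Finally, let
\[
F(s,t)=\prod_{s<r\le t}f_r,\qquad F_t=F(0,t),
\]
and define the \emph{effective size}
\begin{equation}\label{eq:m}
m_t=\max_{s\le t}\ \min\{n_s,\,F(s,t)\}\ \ge1 .
\end{equation}
Looking back from time $t$, the set of agents that can inform $I$ expands like $F(s,t)$ while the population shrinks. They meet at size $m_t$.

\subsection*{Growing systems}

We consider sequences for which there are constants $\kappa\in(0,1)$ and $C_0$ with the following two properties.

\begin{assumption}[Sustained growth]\label{as:growth}
There holds $\sum_t n_t^{-2}<\infty$, and $n_t\ge n_s\,e^{\kappa a(s,t)-C_0}$ for all $s\le t$.
\end{assumption}

\begin{assumption}[Enough gossips]\label{as:gossip}
For all $s\le t$, $a(s,t)\le(1-\kappa)g(s,t)+C_0$.
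\end{assumption}

The second condition of Assumption~\ref{as:growth} says that departures offset only a part of the arrivals. It always holds when there are no departures.

The letters $c,C$ denote positive constants that depend only on the event sequence and on their subscripts, and $\asymp$ means equality up to such constants. Let $\beta=\kappa/2$. The inequality $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$ gives $\log F(s,t)\ge g(s,t)-a(s,t)-C$ and $n_t/n_s\le e^{2a(s,t)}$. Assumption~\ref{as:gossip} gives $g(s,t)-a(s,t)\ge\beta h(s,t)-C$. Hence, for $s\le t$,
\begin{gather}
c\,e^{\beta h(s,t)}\le F(s,t)\le e^{g(s,t)},\label{eq:F}\\
c\le n_t/n_s\le C\,F(s,t)^{2/\beta}.\label{eq:n}
\end{gather}
In particular $n_t$, $F_t$, $g(0,t)$ and $m_t$ tend to infinity. Comparison with an integral shows that for every $\lambda>0$,
\begin{equation}\label{eq:riemann}
\sum_{r>s}h_re^{-\lambda h(s,r)}+\sum_{r\le t}h_re^{-\lambda h(r,t)}\le C_\lambda,
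\end{equation}
and the same holds with $a$ in place of $h$. Together with \eqref{eq:F}, this gives
\begin{equation}\label{eq:sum}
\sum_{r>s}\frac{h_r}{F(s,r)}+\sum_{r\le t}\frac{h_r}{F(r,t)}\le C .
\end{equation}

\section{Effect of different operations}\label{sec:operations}

We keep the present agents in a list and insert each newcomer at a uniformly random position. This bookkeeping does not affect the dynamics. Event $t$ is then described by an $n_t\times n_{t-1}$ matrix $M_t$. An exchange between $i$ and $j$ replaces both entries $i$ and $j$ of a vector by their \emph{sum}. A departure deletes the entry of the leaving agent, and an arrival inserts a zero. The matrices $M_t$ are independent.

We count information paths in both directions of time. The \emph{forward count} is defined by $w(0)=\one$ and
\[
w(t)=M_tw(t-1)+e(t),
\]
where $e(t)$ is the indicator vector of the newcomer at an arrival, and zero otherwise. The \emph{backward count} starts from the indicator vector $v(t)$ of $I$ and follows
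\[
v(r-1)=M_r^Tv(r).
\]
Thus $v_j(s)$ is the number of paths from agent $j$ at time $s$ to agent $I$ at time $t$. The gossip matrices are symmetric. A transposed arrival deletes a uniformly chosen entry, and a transposed departure inserts a zero at a uniform position. Each of these operations preserves exchangeability, so the entries of $v(s)$ are exchangeable. They are also independent of $M_1,\dots,M_s$.

\begin{lemma}[Gossip step]\label{lem:gossip}
Let $\xi'$ be the image of a vector $\xi\in[0,\infty)^n$ under a gossip, and let $g=2(n-1)/n^2$. Then $\E\|\xi'\|_1=(1+g)\|\xi\|_1$, and for every integer $q\ge2$,
\begin{gather*}
\E(\|\xi'\|_1-\|\xi\|_1)^q\le2^{q-1}g\|\xi\|_q^q,\\
\E\|\xi'\|_q^q\le(1+g)\|\xi\|_q^q+2^{q+2}\frac gn\|\xi\|_1\|\xi\|_{q-1}^{q-1}.
\end{gather*}
If $\xi$ has $z$ nonzero entries, then $\xi'$ has $z+1$ with probability $2z(n-z)/n^2$, and $z$ otherwise.
\end{lemma}

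\begin{proof}
Nothing happens if $n=1$, so let $n\ge2$, in which case $1/n\le g$. Each ordered pair $i\ne j$ has probability $1/n^2$. It increases $\|\xi\|_1$ by $\xi_i+\xi_j$, and $(\xi_i+\xi_j)^q\le2^{q-1}(\xi_i^q+\xi_j^q)$. It increases $\|\xi\|_q^q$ by $2(\xi_i+\xi_j)^q-\xi_i^q-\xi_j^q$, which is at most
\[
\xi_i^q+\xi_j^q+2^{q+1}(\xi_i^{q-1}\xi_j+\xi_i\xi_j^{q-1}).
\]
Summing over the pairs gives the three moment relations. The support grows exactly when one of $\xi_i,\xi_j$ is zero and the other is not.
\end{proof}

\begin{lemma}[Deletion]\label{lem:delete}
Let $\xi'$ be obtained by deleting a uniformly chosen entry of $\xi\in[0,\infty)^n$, $n\ge2$. For $q\ge1$,
\begin{gather*}
\E\|\xi'\|_q^q=(1-\tfrac1n)\|\xi\|_q^q,\\
\E(\|\xi\|_1-\|\xi'\|_1)^q=\tfrac1n\|\xi\|_q^q .
\end{gather*}
If $\xi$ has $z$ nonzero entries, one of them is lost with probability $z/n$.
\end{lemma}

\begin{proof}
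Each entry is deleted with probability $1/n$.
\end{proof}

Let $Z_s$ be the number of nonzero entries of $v(s)$. By these lemmas, $Z$ is a Markov chain in reversed time. It can jump up by one at gossips and down by one at arrivals. A downward jump occurs exactly when the newcomer's value reaches $I$. Therefore
\begin{equation}\label{eq:R}
R_t=Z_0+\#\{\text{downward jumps}\}\ \ge\ \max_sZ_s .
\end{equation}

\begin{lemma}[Backward count]\label{lem:back}
Suppose that Assumptions~\ref{as:growth} and~\ref{as:gossip} hold. Run the backward recursion from a fixed vector $v(\tau)=\xi\ge0$, and let $T_s=\sum_{r>s}n_r^{-2}$. For $s\le\tau$,
\begin{align*}
\E\|v(s)\|_1&=F(s,\tau)\|\xi\|_1,\\
\Var\|v(s)\|_1&\le CF(s,\tau)^2\big(\|\xi\|_2^2+T_s\|\xi\|_1^2\big),\\
\E\|v(s)\|_2^2&\le F(s,\tau)\|\xi\|_2^2+CF(s,\tau)^2\|\xi\|_1^2/n_s .
\end{align*}
The first identity holds without the assumptions.
\end{lemma}

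\begin{proof}
By Lemmas~\ref{lem:gossip} and~\ref{lem:delete}, step $r$ multiplies the expected sum by $f_r$. This proves the identity. Let $\varphi_r$ and $\chi_r$ be $\E\|v(r)\|_1^2$ and $\E\|v(r)\|_2^2$, each divided by $F(r,\tau)^2$. The same lemmas give, entrywise,
\[
\begin{pmatrix}\varphi_{r-1}\\ \chi_{r-1}\end{pmatrix}\le
\begin{pmatrix}1&4h_r\\ 16g_r/n_r&1/f_r\end{pmatrix}
\begin{pmatrix}\varphi_r\\ \chi_r\end{pmatrix}.
\]
Iterating the second line yields
\begin{equation}\label{eq:chi}
\chi_s\le\frac{\chi_\tau}{F(s,\tau)}+16\sum_{s<r\le\tau}\frac{g_r\varphi_r}{n_rF(s,r-1)}.
\end{equation}
We insert this in the first line, exchange the sums, and use \eqref{eq:sum} and $g_r\le2/n_r$:
\begin{equation}\label{eq:phi}
\varphi_s-\varphi_\tau\le C\chi_\tau+C\sum_{s<r\le\tau}\varphi_r/n_r^2 .
\end{equation}
Since $\chi_\tau\le\varphi_\tau$ and $\sum_r n_r^{-2}<\infty$, Gr\"onwall's inequality gives $\varphi_s\le C\varphi_\tau$. With this bound, \eqref{eq:phi} is the variance estimate. The last estimate follows from \eqref{eq:chi}, $n_r\ge cn_s$ and \eqref{eq:sum}.
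\end{proof}

Since $Z_r\le\|v(r)\|_1$, we obtain in particular
\begin{equation}\label{eq:down}
\PP(\text{downward jump at step }r)\le a_rF(r,t).
\end{equation}
For the forward count we need all moments. The next lemma is proved in Appendix~\ref{app:forward}.

\begin{lemma}[Forward count]\label{lem:forward}
Under Assumptions~\ref{as:growth} and~\ref{as:gossip}, for every integer $q\ge1$ and every $t$,
\[
\E\|w(t)\|_q^q\le C_q\,n_tF_t^q .
\]
\end{lemma}

\section{Growing system with general events}\label{sec:general}

\subsection{Available information}

\begin{lemma}[Fundamental limit]\label{lem:limit}
In the Gaussian model, every algorithm satisfies, for all $\eta>0$,
\begin{gather*}
\E[(y_I(t)-\mu)^2\mid\GG]\ge\sigma^2/(R_t+1),\\
\PP(|y_I(t)-\mu|\le\sigma\eta\mid\GG)\le\eta\sqrt{R_t+1}.
\end{gather*}
\end{lemma}

\begin{proof}
Condition on $\GG$ and on the $R_t$ values that reach $I$. Then $y_I(t)$ is fixed, and $\mu$ is Gaussian with variance $\sigma^2/(R_t+1)$. Its density is at most $\sqrt{R_t+1}/(\sigma\sqrt{2\pi})$.
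\end{proof}

\begin{lemma}\label{lem:reach}
Under Assumptions~\ref{as:growth} and~\ref{as:gossip}, $\E R_t\le Cm_t$.
\end{lemma}

\begin{proof}
The initial agents contribute at most $n_0$. We split the arrival times $r\le t$ into two groups, either of which may be empty.

The first group has $n_r\le m_t$. Let $s$ be its last element. Since $a_rn_r=1$ at an arrival, Assumption~\ref{as:growth} and \eqref{eq:riemann} bound its cardinality by
\[
\sum_{r\le s}a_rn_r\le Cn_s\sum_{r\le s}a_re^{-\kappa a(r,s)}\le Cm_t .
\]
The second group has $n_r>m_t$, so its first element $s'$ satisfies $F(s',t)\le m_t$ by \eqref{eq:m}. By \eqref{eq:down} and \eqref{eq:sum}, its expected contribution is at most $F(s',t)\sum_{r\ge s'}a_r/F(s',r)\le Cm_t$.
\end{proof}

The next lemma, proved in Appendix~\ref{app:dichotomy}, says that an agent either has heard of few others or has a path count of the typical order.

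\begin{lemma}\label{lem:dichotomy}
Under Assumptions~\ref{as:growth} and~\ref{as:gossip}, for every $\delta>0$ there is $B$ such that, for all large $t$,
\[
\PP\big(R_t>B\ \text{ and }\ w_I(t)<F_t/B\big)\le\delta .
\]
\end{lemma}

\subsection{The level algorithm}

The \emph{levels} are the numbers $\ell=2,4,8,\dots$ Besides $x_i$, agent $i$ stores a count $w_i$, a tag $u_i$, and one estimate $z_i^\ell$ for each level $\ell\le w_i$. For $\ell>w_i$ we use the convention $z_i^\ell=x_i$.

\emph{Initialization:} Each agent starts with $w_i=1$ and an independent tag $u_i$, uniform on $(0,1)$.

\emph{Exchange:} When $i\ne j$ meet, both adopt
\begin{gather}
w=w_i+w_j,\qquad u=\min\{u_i,u_j\},\nonumber\\
z^\ell=\frac{w_iz_i^\ell+w_jz_j^\ell}{w_i+w_j}\quad\text{for every level }\ell\le w.\label{eq:update}
\end{gather}

\emph{Output:} $y_i=z_i^\ell$, where $\ell$ is the largest level not exceeding $\max\{2,w_iu_i\}$.

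The counts are the forward counts of Section~\ref{sec:operations}. Nothing has to be done at a departure.

\begin{theorem}\label{th:general}
Suppose that Assumptions~\ref{as:growth} and~\ref{as:gossip} hold and that the agents run the level algorithm. For every $\delta>0$ there is $B$ such that, for each sufficiently large $t$, the following hold with probability at least $1-\delta$.

\noindent(i) Either $R_t\le B$, or $m_t/B\le R_t\le Bm_t$.

\noindent(ii) $\E[(y_I(t)-\mu)^2\mid\GG]\le B\sigma^2/R_t$.

\noindent(iii) No agent stores more than $\log_2(n_t^2F_t)$ estimates.
\end{theorem}

By Lemma~\ref{lem:limit}, the error in (ii) is within a factor $2B$ of the best possible in the Gaussian model, for the same agent and the same schedule.

To prove the theorem we first study a single level. The rule \eqref{eq:update} makes sense for any real $\ell>1$. It makes $z_I^\ell(t)$ a convex combination of the values that reach $I$, with coefficients determined by the schedule and $I$. Let $V^\ell$ be the sum of their squares. Then
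\begin{equation}\label{eq:V}
\E[(z_I^\ell(t)-\mu)^2\mid\GG]=\sigma^2V^\ell,\qquad\frac1{R_t}\le V^\ell\le1,
\end{equation}
where the lower bound is the Cauchy--Schwarz inequality.

\begin{proposition}[Accuracy of one level]\label{prop:level}
Suppose that Assumptions~\ref{as:growth} and~\ref{as:gossip} hold. If $s\le t$, $\ell>1$ and $F_s/B\le\ell\le BF_s$, then
\[
\E\Big[\frac{w_I(t)^2}{F_t^2}V^\ell\,\one_{w_I(t)\ge\ell}\Big]\le C_B\Big(\frac1{n_s}+\frac1{F(s,t)}\Big).
\]
\end{proposition}

\begin{proof}
Say that agent $k$ \emph{crosses} at time $r$ if $w_k(r-1)<\ell\le w_k(r)$. This happens only during an exchange, and at most once for each agent, because its count never decreases.

Let $\zeta_j=w_jz_j^\ell\one_{w_j\ge\ell}$. Then $\zeta(0)=0$. By \eqref{eq:update}, $\zeta(r)=M_r\zeta(r-1)$, except that each agent $k$ crossing in an exchange between $i$ and $j$ adds $w_k(r-1)x_k$ to both entries $i$ and $j$. Hence $\zeta_I(t)=\sum_k\pi_kx_k$, where
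\[
\pi_k=w_k(r-1)\,\big(v_i(r)+v_j(r)\big)
\]
if $k$ crosses at a time $r\le t$ in an exchange between $i$ and $j$, and $\pi_k=0$ otherwise. The quantity to bound is thus $F_t^{-2}\,\E\sum_k\pi_k^2$.

Consider a gossip at time $r$ with $n_r\ge2$. At most two agents cross, and each has a count below $\ell$. A crossing requires one of the two selected agents to have a count of at least $\ell/2$. By Lemma~\ref{lem:forward} and Markov's inequality, this has probability at most $C_q\min\{1,(F_r/\ell)^q\}$.

The vector $v(r)$ is exchangeable, and independent of the pair and of $w(r-1)$. So the conditional mean of $(v_i(r)+v_j(r))^2$ is at most $4\E\|v(r)\|_2^2/n_r$. Put $D_r=1/n_r+1/F(r,t)$. By Lemma~\ref{lem:back} and $1/n_r\le g_r$, this conditional mean is at most $Cg_rF(r,t)^2D_r$. Since $F(r,t)=F_t/F_r$, we obtain
\begin{equation}\label{eq:key}
\frac{\E\sum_k\pi_k^2}{F_t^2}\le C_q\sum_{r\le t}g_rD_r\frac{\ell^2}{F_r^2}\min\Big\{1,\frac{F_r^q}{\ell^q}\Big\}.
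\end{equation}
Fix an integer $q\ge3+2/\beta$.

For $r>s$, we have $\ell/F_r\le B/F(s,r)$, and $D_r\le CF(s,r)D_s$ by \eqref{eq:F} and \eqref{eq:n}. The term of index $r$ is therefore at most $C_BD_s\,g_r/F(s,r)$.

For $r\le s$, we have $F_r/\ell\le B/F(r,s)$, and $D_r\le CF(r,s)^{2/\beta}D_s$ by the same inequalities. The term of index $r$ is at most
\[
C_BD_s\,g_rF(r,s)^{2-q+2/\beta}\le C_BD_s\,g_r/F(r,s).
\]
By \eqref{eq:sum}, the right side of \eqref{eq:key} is at most $C_BD_s$.
\end{proof}

We can now prove Theorem~\ref{th:general}.

\begin{proof}
Let $s\le t$ be the last time with $F(s,t)\ge m_t$. It is no earlier than a maximizer in \eqref{eq:m}. By \eqref{eq:n} and $f_r\le\frac32$,
\begin{equation}\label{eq:s}
n_s\ge cm_t,\qquad m_t\le F(s,t)\le\tfrac32m_t .
\end{equation}
As $t\to\infty$, this implies $s\to\infty$ and $F_s\to\infty$. For this $s$, the bound of Proposition~\ref{prop:level} is at most $C_B/m_t$.

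Given the schedule and $I$, the tag $u_I(t)$ is the minimum of $R_t$ independent uniform variables. Hence $R_tu_I(t)\notin[1/B,B]$ has probability at most $1/B+e^{-B}$. We combine this with Lemma~\ref{lem:dichotomy}, and with Markov's inequality applied to Lemmas~\ref{lem:forward} and~\ref{lem:reach}. This gives $B_1$ such that, outside an event of probability $\delta/4$, either $R_t\le B_1$ or the following event $\mathcal A$ occurs:
\[
\frac{w_I(t)}{F_t}\ \text{ and }\ R_tu_I(t)\ \text{ lie in }\Big[\frac1{B_1},B_1\Big],\quad R_t\le B_1m_t .
\]
If $R_t\le B_1$, then (i) holds, and (ii) follows from $V^\ell\le1$. It remains to treat $\mathcal A$.

Let $\ell_0$ be the level in $[F_s,2F_s)$. On $\mathcal A$ we have $w_I(t)\ge F_sm_t/B_1\ge\ell_0$ for large $t$. Proposition~\ref{prop:level} and \eqref{eq:V} then give
\[
\E[\one_{\mathcal A}/R_t]\le\E[\one_{\mathcal A}V^{\ell_0}]\le CB_1^2/m_t .
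\]
So there is $B_2$ such that, after discarding another event of probability $\delta/4$, we have $R_t\ge m_t/B_2$ on $\mathcal A$. This proves (i).

On what remains of $\mathcal A$, the product $w_I(t)u_I(t)$ is within a constant factor of $F_t/m_t$, and hence of $F_s$ by \eqref{eq:s}. For large $t$, the output level is therefore at most $w_I(t)$ and lies in $[F_s/B_3,B_3F_s]$ for some constant $B_3$. This deterministic interval contains a bounded number of levels. We sum Proposition~\ref{prop:level} over them and apply Markov's inequality. Outside a third event of probability $\delta/4$, the output level $\ell$ satisfies $V^\ell\le B_4/m_t\le B_1B_4/R_t$ for some constant $B_4$. Since this level is $\GG$-measurable, (ii) follows from \eqref{eq:V}.

Finally, Lemma~\ref{lem:forward} gives $\PP(\|w(t)\|_1>n_t^2F_t)\le C/n_t$, which is below $\delta/4$ for large $t$. This proves (iii).
\end{proof}

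\emph{\bf Interpretation:}
Most well-informed agents cross level $\ell$ around the time $s$ at which $F_s\approx\ell$. The level thus takes a snapshot of the population at that time, although no agent knows the time. The two terms of Proposition~\ref{prop:level} are the price of a snapshot taken too early, when there were few agents, and of one taken too late to have spread.

The best snapshot is the one since which the path count has been multiplied by about $R_t$. The tag estimates $1/R_t$, which explains the choice $\ell\approx w_iu_i$. The tag also tells each agent how good its estimate is: by (ii), the error $|y_I-\mu|$ is of order at most $\sigma\sqrt{u_I}$ in probability.

\section{Growing system with random events}\label{sec:random}

\subsection{Constant probabilities}

The event types are now i.i.d., with probabilities $p_g>0$ and $p_a>p_d\ge0$. A departure that would empty the system is replaced by a gossip, which has no effect. Recall that $\rho=p_a/(2p_g)$ and that $\alpha$ is given by \eqref{eq:alpha}. We write $o_P(1)$ for a quantity tending to zero in probability.

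\begin{theorem}\label{th:random}
Let $\omega_t\to\infty$ be any deterministic sequence.

\noindent(i) If $\rho<1$, the level algorithm satisfies
\[
Q_t\big(\omega_tn_t^{-\alpha/2}\big)\ge1-\rho-o_P(1),
\]
and with probability tending to one every agent stores $O(\log n_t)$ numbers.

\noindent(ii) If $\rho<1$, then in the Gaussian model every algorithm satisfies
\[
Q_t\big(n_t^{-\alpha/2}/\omega_t\big)=o_P(1).
\]

\noindent(iii) For any $\rho$, in the Gaussian model every algorithm satisfies
\[
Q_t(1/\omega_t)\le\max\{0,1-\rho\}+o_P(1).
\]
\end{theorem}

The proof uses the following lemma on deterministic event sequences, proved in Appendix~\ref{app:fraction}. Let $\Phi_t(B)$ be the fraction of present agents that are reached by at most $B$ values.

\begin{lemma}\label{lem:fraction}
Suppose that $\sum_tn_t^{-2}<\infty$, that $g(0,t)\to\infty$, and that for some $\rho\ge0$ and every $H$,
\begin{equation}\label{eq:ratio}
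\lim_{s\to\infty}\ \sup_{r\ge s:\ g(s,r)\le H}|a(s,r)-\rho g(s,r)|=0 .
\end{equation}
Then
\[
\lim_{B\to\infty}\limsup_{t\to\infty}\E\big(\Phi_t(B)-\min\{\rho,1\}\big)^2=0 .
\]
\end{lemma}

We now prove Theorem~\ref{th:random}.

\begin{proof}
Let $\nu=p_a-p_d$. Almost surely, only finitely many departures are replaced, and $n_t=\nu t+O(t^{2/3})$. Thus $1/n_t-1/(\nu t)$ is summable. By Kolmogorov's criterion for series of independent variables, both
\[
a(0,t)-\frac{p_a}\nu\log t\quad\text{and}\quad g(0,t)-\frac{2p_g}\nu\log t
\]
converge almost surely. We fix an event sequence with these properties. By dominated convergence, it suffices to prove the claims for it.

Lemma~\ref{lem:fraction} applies. If $\rho<1$, both assumptions hold with $\kappa=\min\{1-\rho,\nu/p_a\}$. Moreover, for $1\le s\le t$,
\begin{equation}\label{eq:power}
n_s\asymp s,\qquad F(s,t)\asymp(t/s)^b,\qquad b=\frac{2p_g-p_a}\nu .
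\end{equation}
Since $b/(1+b)=\alpha$, we get $m_t\asymp n_t^\alpha$.

(i) Fix $\delta>0$, and take any $B$ large enough for Theorem~\ref{th:general}. Outside an event of probability $\delta$, $R_t>B$ implies $\E[(y_I-\mu)^2\mid\GG]\le B^2\sigma^2/m_t$. By \eqref{eq:xbar} and Chebyshev's inequality,
\[
\PP\big(R_t>B,\ |y_I-\bar x|>\sigma\omega_tn_t^{-\alpha/2}\big)\le\delta+o(1).
\]
So the fraction of inaccurate agents is at most $\Phi_t(B)$ plus a nonnegative variable with mean at most $\delta+o(1)$. We apply Lemma~\ref{lem:fraction}, letting $B\to\infty$ and then $\delta\to0$. The memory bound follows from Theorem~\ref{th:general}(iii) and \eqref{eq:power}.

For the lower bounds, Lemma~\ref{lem:limit} and \eqref{eq:xbar} give, for all positive $\eta,\eta',B$,
\begin{multline}\label{eq:anti}
\PP\big(|y_I-\bar x|\le\sigma\eta,\ R_t\le B\big)\\
\le(\eta+\eta')\sqrt{B+1}+\frac1{n_t\eta'^2}.
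\end{multline}

(ii) Take $\eta=n_t^{-\alpha/2}/\omega_t$, $\eta'=n_t^{-(1+\alpha)/4}$ and $B=m_t/\delta$. Since $\alpha<1$, the right side of \eqref{eq:anti} tends to zero. Lemma~\ref{lem:reach} gives $\PP(R_t>B)\le C\delta$. As $\delta$ is arbitrary, $\E Q_t(\eta)\to0$.

(iii) Take $\eta=1/\omega_t$, $\eta'=n_t^{-1/4}$ and $B$ fixed. Then \eqref{eq:anti} gives $Q_t(\eta)\le1-\Phi_t(B)+o_P(1)$, and Lemma~\ref{lem:fraction} concludes.
\end{proof}

\emph{\bf Interpretation:}
Consider the system of \cite{HM17}, with no departures and on average $K=(1-p)/p$ gossips per arrival. The threshold is $K=1/2$, and above it
\[
\alpha=1-\rho=1-\frac1{2K}.
\]
For $K=5$, pairwise averaging keeps the variance $\sigma^2/6$. With the same meetings, the level algorithm gives $90\%$ of the agents a squared error of order $n^{-0.9}$.

Part of the loss observed in \cite{HM17} is thus unavoidable. By (iii), no algorithm makes the mean square error vanish in the Gaussian model, because a fraction $\rho$ of the agents has heard too little.

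The error of all the other agents is due to the averaging rule. Indeed, $I$ was already present at time $s$ with probability at most $e^{-a(s,t)}$, and it has on average at most $g(s,t)$ exchanges after $s$. Its total number $J$ of exchanges is therefore bounded in probability. Under pairwise averaging, its own value keeps a coefficient of at least $2^{-J}$ in its estimate. For Gaussian values, that rule thus has $Q_t(1/\omega_t)=o_P(1)$, however small the constant $p$ is.

\subsection{A fixed number of estimates}

Suppose that $\rho<1$ and that $\alpha$ is known. Fix $L\ge2$, let $\lambda=\alpha^{-1/(L-1)}$, and use the levels $2^{\lambda^j}$, $j\ge0$. Each agent keeps only the estimates of the $L$ largest levels not exceeding its count. It outputs the estimate of the smallest level kept, or $x_i$ if there is none. No tag is needed.

The update \eqref{eq:update} can still be performed. Indeed, a level that is among the $L$ largest up to $w_i+w_j$ either exceeds $w_i$, or is among the $L$ largest up to $w_i$.

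\begin{theorem}\label{th:constant}
With constant probabilities and $\rho<1$, this algorithm satisfies, for every deterministic $\omega_t\to\infty$,
\[
Q_t\big(\omega_tn_t^{-\alpha_L/2}\big)\ge1-\rho-o_P(1),\qquad\alpha_L=\alpha^{\frac L{L-1}} .
\]
\end{theorem}

\begin{proof}
Fix the event sequence as above. By Lemmas~\ref{lem:forward} and~\ref{lem:dichotomy}, outside an event of probability $\delta$, either $R_t\le B$ or $F_t/B\le w_I(t)\le BF_t$. In the second case and for large $t$, the output level satisfies $w_I(t)^{\alpha_L}<\ell\le w_I(t)^\alpha$. It is thus one of the boundedly many levels in $[(F_t/B)^{\alpha_L},(BF_t)^\alpha]$.

For each such level let $s=\lceil\ell^{1/b}\rceil$. By \eqref{eq:power}, $F_s\asymp\ell$ and $c_Bt^{\alpha_L}\le s\le C_Bt^\alpha$. Since $b(1-\alpha)=\alpha$,
\[
\frac1{n_s}+\frac1{F(s,t)}\le C_B(t^{-\alpha_L}+t^{-\alpha}).
\]
By Proposition~\ref{prop:level} and Markov's inequality, $V^\ell\le C_{B,\delta}\,n_t^{-\alpha_L}$ in the second case, outside a further event of probability $\delta$. We conclude as in Theorem~\ref{th:random}(i).
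\end{proof}

Two estimates and a counter thus already give a polynomial decay, and $\alpha_L\to\alpha$ as $L$ grows.

Neither algorithm relies on infinite precision. If \eqref{eq:update} is rounded to a multiple of $w^{-A}$ with $A\ge2$, induction on the count bounds the accumulated error of $z^\ell$ by $\sum_{k\ge\ell}k^{-A}$. For constant probabilities, the levels used in the proofs are at least a positive power of $n_t$. A sufficiently large constant $A$, that is, $O(\log n_t)$ fractional bits per estimate, therefore preserves the rates.

\subsection{Size-dependent arrival probability}

We finally return to the general growing model of \cite{HM17}. There are no departures, and an event in a system of size $n$ is an arrival with probability $p_n$ and a gossip otherwise.

\begin{corollary}\label{cor:pn}
Suppose that $\sup_np_n<2/3$ and $\sum_n(np_n)^{-2}<\infty$. For almost every event sequence, Theorem~\ref{th:general} applies, and
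\[
m_t\asymp\max_{n_0\le k\le n_t}\min\Big\{k,\ \exp\sum_{j=k+1}^{n_t}\frac{2-3p_j}{jp_j}\Big\}.
\]
If $p_n\to0$, then $m_t=n_t^{1-o(1)}$ and $\PP(R_t\le B)\to0$ for every $B$. Moreover, $m_t\asymp n_t$ if $p_n\log n$ is bounded, whereas $m_t=o(n_t)$ if $p_n\log n\to\infty$.
\end{corollary}

\begin{proof}
The numbers $K_j$ of gossips at size $j$ are independent, with $\E K_j=(1-p_j)/p_j$ and $\E K_j^2\le2/p_j^2$. Almost surely, therefore, $K_j/j\to0$ and the series $\sum_j(K_j+1)/j^2$ and $\sum_j(K_j-\E K_j)/j$ converge. Hence $\sum_tn_t^{-2}<\infty$, $a(s,t)=\sum_{n_s<j\le n_t}1/j$, and
\[
g(s,t)=\sum_{n_s<j\le n_t}\frac{2(1-p_j)}{jp_j}+\varepsilon(s,t),
\]
where $\varepsilon$ is bounded and tends to zero uniformly in $t$ as $s\to\infty$. This gives both assumptions and the formula for $m_t$. If $p_n\to0$, it also gives \eqref{eq:ratio} with $\rho=0$, so Lemma~\ref{lem:fraction} applies. The estimates of $m_t$ follow by evaluating the two monotone terms of the minimum at $k=\lceil n_t^{1-\epsilon}\rceil$ and at $k=\lceil\epsilon n_t\rceil$, for small fixed $\epsilon$.
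\end{proof}

A logarithmic number of gossips per arrival is thus the scale at which the agents estimate $\mu$ as well, up to a constant, as an observer holding all $n$ values.

\section{Conclusions}

We have determined, up to constant factors, how accurately the agents of a growing all-to-all system can estimate the mean of their values. For constant event probabilities, a vanishing error is possible for a positive fraction of the agents exactly when there are fewer than two arrivals per gossip. In that regime, an anonymous algorithm with logarithmically many variables attains both the optimal fraction and the optimal order.

Several questions remain. We have not identified the best constant, nor shown that the exact exponent requires an unbounded number of estimates. Our assumptions exclude systems of fixed size and sequences with longer and longer periods in which arrivals outpace gossips. The proofs also use the uniform choice of pairs and of departing agents, so interactions on a graph and age-dependent departures would need new arguments.

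\begin{appendix}

\subsection{Proof of Lemma~\ref{lem:forward}}\label{app:forward}

By Jensen's inequality we may take $q\ge2$. Constants may depend on $q$. Let
\[
X_t=\frac{\|w(t)\|_q^q}{n_tF_t^q},\qquad Y_t=\frac{\|w(t)\|_1}{n_tF_t},
\]
so that $Y_t^q\le X_t$ and $X_0=Y_0=1$. Let $G_t=1+\max_{s\le t}\E Y_s^q$. We bound $\E X_t$ in terms of $G_t$, and then bound $G_t$.

At a gossip, Lemma~\ref{lem:gossip} and Jensen's inequality bound the conditional mean of $X_t$ by
\[
f_t^{1-q}\big(X_{t-1}+Cg_tY_{t-1}X_{t-1}^{1-1/q}\big).
\]
Young's inequality gives $CYX^{1-1/q}\le\frac\beta2X+C'Y^q$. At an arrival, $X_t=f_t^{1-q}X_{t-1}+a_tF_t^{-q}$, and $F_t\ge c$. At a departure, the conditional mean of $X_t$ is $X_{t-1}$ by Lemma~\ref{lem:delete}. In all cases,
\[
\E X_t\le f_t^{1-q}e^{\beta h_t/2}\,\E X_{t-1}+Ch_tG_{t-1}.
\]
By \eqref{eq:F}, the product of the coefficients over $(s,t]$ is at most $Ce^{-\beta h(s,t)/2}$. Hence \eqref{eq:riemann} gives
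\begin{equation}\label{eq:XG}
\E X_t\le CG_t .
\end{equation}

Let $\Delta=Y_t-Y_{t-1}$. At a gossip or a departure, Lemmas~\ref{lem:gossip} and~\ref{lem:delete} show that, given the past, $\Delta$ has mean zero and $q$-th absolute moment at most $CX_{t-1}/n_t^q$. Its second moment is then at most $CX_{t-1}^{2/q}/n_t^2$. We use
\[
(Y+\Delta)^q\le Y^q+qY^{q-1}\Delta+C(Y^{q-2}\Delta^2+|\Delta|^q)
\]
and $Y^{q-2}\le X^{1-2/q}$ to get
\[
\E Y_t^q\le\E Y_{t-1}^q+C\,\E X_{t-1}/n_t^2 .
\]
At an arrival, $\Delta=a_t/F_t$ is deterministic and bounded, so $\E Y_t^q\le\E Y_{t-1}^q+C(a_t/F_t)G_{t-1}$. With \eqref{eq:XG}, we obtain in all cases
\[
G_t\le\big(1+Cn_t^{-2}+Ca_t/F_t\big)G_{t-1}.
\]
Both increments are summable, by Assumption~\ref{as:growth} and \eqref{eq:sum}. So $G_t$ is bounded, and \eqref{eq:XG} proves the lemma.

\subsection{Proof of Lemma~\ref{lem:dichotomy}}\label{app:dichotomy}

Let $C_1$ be the constant in the variance bound of Lemma~\ref{lem:back}. Choose an integer $N\ge4$ and a time $s_0$ with $4C_1(1/N+T_{s_0})\le\delta/3$.

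Going back from $t$, cut time into $J$ consecutive windows, in each of which the $g_r$ sum to a number in $[4N,4N+1]$. The integer $J$ is chosen below and does not depend on $t$. By Assumption~\ref{as:gossip}, the $a_r$ sum to at most $4N+1+C_0$ in each window. So the $h_r$ sum to at most a constant $H$ over all $J$ windows. For large $t$, the windows lie after $s_0$ and have $n_r\ge2N$. There are three cases.

\emph{$Z$ stays strictly between $0$ and $N$.} In this range, an upward jump at a gossip has probability at least $1/n_r$, and a downward jump at an arrival has probability at most $Na_r\le\frac12$. Realize the chain with independent uniform variables $U_r$, a jump occurring when $U_r$ is at most its probability.

In a given window, $U_r>Na_r$ holds at all arrivals with probability at least $e^{-2N(4N+1+C_0)}$. Independently, the number of gossips with $U_r\le1/n_r$ has mean at least $2N\ge8$ and variance at most its mean. By Chebyshev's inequality it is at least $N$ with probability at least $\frac12$. When both events occur, $Z$ cannot stay in the range throughout the window. The present case thus has probability at most $(1-c_N)^J$, and we choose $J$ to make this at most $\delta/3$.

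\emph{$Z$ hits $0$ within the windows.} By \eqref{eq:R}, $R_t$ is then the number of downward jumps in the windows. By \eqref{eq:down}, this number has mean at most $He^H$. For $B\ge3He^H/\delta$, the probability that this case occurs with $R_t>B$ is at most $\delta/3$.

\emph{$Z$ hits $N$ within the windows.} Let $\tau$ be the first such time going backward, and condition on the backward process from $t$ down to $\tau$. The vector $v(\tau)$ dominates the indicator $\xi$ of $N$ positions, for which $\|\xi\|_1=\|\xi\|_2^2=N$. The matrices are nonnegative, so Lemma~\ref{lem:back} and Chebyshev's inequality give $\|v(s_0)\|_1\ge\frac N2F(s_0,\tau)$, except with conditional probability at most $\delta/3$. Since all forward counts are at least one, we then have
\[
w_I(t)\ge v(s_0)^Tw(s_0)\ge F(s_0,\tau)\ge\frac{F_t}{e^HF_{s_0}}.
\]
Taking also $B\ge e^HF_{s_0}$ completes the proof.

\subsection{Proof of Lemma~\ref{lem:fraction}}\label{app:fraction}

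Start the chain from $Z_t=z\in\{1,2\}$ distinct, uniformly chosen agents. Let $R^{(z)}$ be the number of values that reach at least one of them. Then \eqref{eq:R} holds for $R^{(z)}$, and \eqref{eq:down} holds with an extra factor $z$.

Fix $H\ge1$ and $\theta\in(0,1)$ with $\theta\ne\rho$. Let $s$ be the last time with $g(s,t)\ge H$. Then $g(s,t)\le H+1$ and $s\to\infty$ as $t\to\infty$, and $a(s,t)$ stays bounded by \eqref{eq:ratio}. Below, $o(1)$ refers to $t\to\infty$ with $H$ and $\theta$ fixed.

Let $\psi_r=\E[Z_r\theta^{Z_r-1}]$. From state $j$, the chain jumps down with probability $ja_r$, and at a gossip it jumps up with probability $jg_r-2j(j-1)/n_r^2$. Since $j^2\theta^j$ is bounded in $j$, we get $\psi_r\le C_\theta$, $|\psi_{r-1}-\psi_r|\le C_\theta h_r$, and
\[
\E\theta^{Z_{r-1}}-\E\theta^{Z_r}=(1-\theta)(a_r-\theta g_r)\psi_r+O(n_r^{-2}).
\]
The total variation of $\psi$ on $[s,t]$ is bounded. The partial sums of $a_r-\rho g_r$ on this interval are uniformly $o(1)$ by \eqref{eq:ratio}. Summation by parts therefore lets us replace $a_r$ by $\rho g_r$. Uniformly in $s\le k\le t$,
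\begin{equation}\label{eq:theta}
\E\theta^{Z_k}=\theta^z+(1-\theta)(\rho-\theta)\sum_{k<r\le t}g_r\psi_r+o(1).
\end{equation}
Taking $k=s$ shows that $\sum_{s<r\le t}g_r\psi_r\le C_\theta$ for large $t$, with a constant independent of $H$. Hence some $k\in(s,t]$ has $\psi_k\le C_\theta/H$.

If $\theta>\rho$, then \eqref{eq:R} and \eqref{eq:theta} give
\begin{align*}
\PP(R^{(z)}\le B)&\le\PP(Z_k\le B)\le\E\theta^{Z_k}+\theta^{-B}\psi_k\\
&\le\theta^z+\theta^{-B}C_\theta/H+o(1).
\end{align*}
If $\theta<\rho$, then \eqref{eq:theta} gives
\[
\PP(Z_k=0)\ge\E\theta^{Z_k}-\psi_k\ge\theta^z-C_\theta/H-o(1).
\]
On $\{Z_k=0\}$, $R^{(z)}$ is the number of downward jumps in $(s,t]$. That number has mean at most $z\,a(s,t)e^{H+1}\le C_H$, so
\[
\PP(R^{(z)}\le B)\ge\PP(Z_k=0)-C_H/B .
\]

Let $\bar\rho=\min\{\rho,1\}$. Letting $H\to\infty$ (after $B\to\infty$ in the second case) and then $\theta\to\bar\rho$, we obtain
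\begin{gather*}
\limsup_{t\to\infty}\PP(R^{(2)}\le B)\le\bar\rho^{\,2}\quad\text{for every }B,\\
\lim_{B\to\infty}\liminf_{t\to\infty}\PP(R^{(1)}\le B)\ge\bar\rho .
\end{gather*}
The first bound is trivial if $\rho\ge1$, and the second if $\rho=0$. Finally, $\E\Phi_t(B)=\PP(R^{(1)}\le B)$ and $\E\Phi_t(B)^2\le1/n_t+\PP(R^{(2)}\le2B)$. Expanding $\E(\Phi_t(B)-\bar\rho)^2$ proves the lemma.

\end{appendix}

\end{document}
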